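# On Learning Monotone DNF under Bounded Product Distributions without Fourier Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of Servedio's theorem that monotone $2^{O(\sqrt{\log n})}$-term DNF can be learned to any constant accuracy in polynomial time, from random examples, under any constant-bounded product distribution. We obtain his running time bounds for every number of terms, accuracy and bias, as well as Feldman's later improvement. The proof uses a simpler algorithm, which thresholds empirical conditional probabilities and outputs a monotone DNF, possibly with more terms than the target. The only outside result it needs is Hoeffding's inequality.

## 1 Introduction

A *monotone $t$-term DNF* is an OR of at most $t$ terms, each an AND of unnegated Boolean variables. The problem of learning DNF from random examples goes back to Valiant's paper defining the PAC model [12]. One of the main positive results, due to Servedio [11], concerns monotone formulae under product distributions. The proofs of it that we know rely on Fourier analysis. This paper proves it by two union-bound arguments and a telescoping sum.

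### 1.1 Previous Work

Valiant [12] learned formulae of bounded width by elimination. For DNF this means listing all short terms and discarding those that accept a negative example. Verbeurgt [13] used the fact that long terms are rarely satisfied to learn polynomial-size DNF in quasipolynomial time under the uniform distribution. Jackson [6] achieved polynomial time, but with membership queries.

More is known from random examples when the target is monotone. Hancock and Mansour [4] learned monotone read-$k$ DNF under constant-bounded product distributions. Sakai and Maruoka [10] learned monotone $O(\log n)$-term DNF in polynomial time under the uniform distribution. For constant accuracy, Bshouty and Tamon [1] reached nearly $\log^2 n$ terms.

Servedio [11] raised this to $2^{O(\sqrt{\log n})}$ terms. Suppose each bit takes each of its values with probability at least $1/\beta$. His Theorem 4 learns monotone $t$-term DNF to error $\epsilon$, with confidence $1-\delta$, in time polynomial in
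$$n,\qquad \big(\beta t\log(tn/\epsilon)\big)^{\beta^2\log(t/\epsilon)\log(1/\epsilon)},\qquad \log(1/\delta).$$
His Theorem 2 is the uniform case $\beta=2$. The algorithm finds the influential variables and runs the low-degree algorithm of Linial, Mansour and Nisan [8] on them. The analysis needs Mansour's Fourier tail bound [9], and through it the switching lemma. For product distributions it needs biased versions of both, and must control the error from using an estimated Fourier basis.

The simplest earlier proof that we know is due to Feldman [2]. For constant $\beta$ he improved the middle quantity above to $(t\log(t/\epsilon))^{\log(t/\epsilon)}$. He also begins by finding the influential variables, but he avoids the switching lemma. Instead he shows that a bounded function is close to a DNF whenever their low-degree Fourier coefficients are close. He constructs such a function by an iterative procedure, which calls the Kushilevitz–Mansour algorithm [7] and is analyzed by a potential argument.

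### 1.2 Our Results

We show that a learner given $t$, $\beta$, $\delta$ and $\epsilon\le 1/2$ can learn monotone $t$-term DNF under any such product distribution in time polynomial in
$$n,\qquad \big(\beta t\log(t/\epsilon)\big)^{\beta\log(t/\epsilon)},\qquad \log(1/\delta).$$
This implies the learning guarantees of Theorems 2 and 4 of [11], and it matches Feldman's bound for constant $\beta$. Our algorithm differs from theirs. We do not treat the separate results of [11] on constant-depth circuits.

The algorithm finds the set $S$ of variables whose influence exceeds a threshold of order $\tau$. It then outputs the OR of all short terms over $S$ that almost imply the target. Two observations show that this works.

1. Deleting the variables outside $S$ from a short term of the target leaves a term that almost implies the target, with an error bound proportional to $\tau$.
2. The size of $S$ grows only like $\log(1/\tau)$, so the number of short terms over $S$ grows only like a power of $\log(1/\tau)$.

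For small $\tau$ we can therefore afford to add up the errors of all the accepted terms. No Fourier expansion, switching lemma, boosting or other iteration is needed, and one argument covers both uniform and biased distributions.

Most of the ingredients are old. Restricting attention to influential variables is Servedio's plan, which builds on [1]. The second observation (Lemma 2) is a form of the variable count in [11] and [2]. Ignoring long terms comes from [13], and testing every short term comes from [12]. Our contribution is the first observation (Lemma 3, a hybrid argument) and the fact that it lets elimination replace the whole Fourier stage.

Section 2 defines the one statistic that we use and shows how to estimate it. Section 3 gives the algorithm and its analysis.

## 2 Preliminaries

We identify a string $x\in\{0,1\}^n$ with the set $\{i:x_i=1\}\subseteq[n]$, and a monotone term with its set of variables. Thus $x$ satisfies the term $A$ exactly when $A\subseteq x$. The empty term is always true and the empty disjunction is always false. Throughout, $f:\{0,1\}^n\to\{0,1\}$ is a monotone DNF with at most $t$ terms, where $t\ge1$. We write $\log$ for the base 2 logarithm and $\ln$ for the natural one.

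A product distribution $\mathcal D$ is *$\beta$-bounded* if $1/\beta\le\Pr[x_i=1]\le1-1/\beta$ for every $i$. This forces $\beta\ge2$, and $\beta=2$ gives the uniform distribution. *Constant-bounded* means that $\beta=O(1)$. Probabilities over $x$ refer to a fixed $\beta$-bounded $\mathcal D$. By independence,
$$\beta^{-k}\ \le\ \Pr[\,k\text{ given bits of }x\text{ take given values}\,]\ \le\ e^{-k/\beta}.\tag{1}$$

**Theorem 1 (Hoeffding [5]).** *The frequency of an event in $m$ independent trials differs from its probability by more than $\gamma$ with probability at most $2e^{-2m\gamma^2}$.*

### 2.1 The Learning Model

The learner receives independent examples $\langle x,f(x)\rangle$ with $x$ drawn from $\mathcal D$. With probability at least $1-\delta$ it must output a hypothesis $h$ such that $\Pr[h(x)\ne f(x)]\le\epsilon$. As in [11], its parameters are set using $n,t,\beta,\epsilon$ and $\delta$. It is told nothing else about $\mathcal D$.

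### 2.2 Conditional Failure Probabilities

For $A\subseteq[n]$ define
$$q(A)=\Pr[f(x)=0\mid A\subseteq x].$$
This measures how far the term $A$ is from implying $f$. In particular, $q(T)=0$ for every term $T$ of $f$.

Given a sample, let $\tilde q(A)$ be the fraction of negative examples among those that satisfy $A$. If no example satisfies $A$, set $\tilde q(A)=1$.

**Lemma 1.** *Let $w\ge1$ be an integer and let $0<\tau\le1$. With probability at least $1-\delta$, a sample of size*
$$m=\Big\lceil 2\beta^{2w}\tau^{-2}\ln\frac{4(n+1)^w}{\delta}\Big\rceil$$
*has $|\tilde q(A)-q(A)|\le\tau$ for all $A\subseteq[n]$ with $|A|\le w$.*

*Proof.* There are at most $(n+1)^w$ such sets. For each one write $q(A)=a/b$, where $a=\Pr[A\subseteq x,\ f(x)=0]$ and $b=\Pr[A\subseteq x]\ge\beta^{-w}$. By Theorem 1 and a union bound, with probability at least $1-\delta$ all the corresponding frequencies $\tilde a,\tilde b$ are within $\gamma=\tau\beta^{-w}/2$ of $a,b$. In that case $\tilde b>0$ and $\tilde q(A)=\tilde a/\tilde b\in[0,1]$, so
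$$b\,|\tilde q(A)-q(A)|=|\tilde q(A)(b-\tilde b)+(\tilde a-a)|\le2\gamma\le b\tau.\qquad\square$$

## 3 Learning under Product Distributions

### 3.1 Identifying Relevant Variables

Let $P_i$ be the set of inputs $x$ with $f(x)=0$ and $f(x\cup\{i\})=1$, and let $\Delta_i=\Pr[x\in P_i]$. This is the usual influence of variable $i$, multiplied by $\Pr[x_i=0]$.

Since the bits are independent, conditioning on $A\subseteq x$ has the same effect as replacing $x$ by $x\cup A$. Hence $q(A)=\Pr[f(x\cup A)=0]$, and the monotonicity of $f$ gives
$$q(A)-q(A\cup\{i\})=\Pr[x\cup A\in P_i]=\Pr[x\in P_i\mid A\subseteq x].\tag{2}$$
Taking $A=\emptyset$ gives $\Delta_i=q(\emptyset)-q(\{i\})$, so $\Delta_i$ can be estimated from examples.

The next two lemmas show that few variables have large $\Delta_i$, and that the others can be deleted from a short term at little cost.

**Lemma 2.** *For $0<\tau\le1$, at most $\beta t\ln(t/\tau)$ variables have $\Delta_i\ge\tau$.*

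*Proof.* If $x\in P_i$, then $T\setminus x=\{i\}$ for some term $T$ of $f$. For a given $T\ni i$ this condition prescribes $|T|$ bits, so (1) gives $\Delta_i\le\sum_{T\ni i}e^{-|T|/\beta}$. If $\Delta_i\ge\tau$, some summand is at least $\tau/t$, and so $i$ lies in a term of size at most $\beta\ln(t/\tau)$. There are at most $t$ such terms. $\square$

**Lemma 3.** *Let $S\subseteq[n]$ and $\theta\ge0$, and suppose that $\Delta_i\le\theta$ for all $i\notin S$. Then every term $T$ of $f$ with $|T|\le w$ satisfies $q(T\cap S)\le(\beta^w-1)\theta$.*

*Proof.* Start from $A=T\cap S$ and add the elements of $T\setminus S$ one at a time. By (2) and (1), adding $i$ to $A$ lowers $q$ by at most $\Delta_i/\Pr[A\subseteq x]\le\beta^{|A|}\theta$. The process ends at $q(T)=0$. Since $\beta\ge2$,
$$q(T\cap S)\le(1+\beta+\dots+\beta^{w-1})\theta\le(\beta^w-1)\theta.\qquad\square$$

### 3.2 The Learning Algorithm

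Set
$$w=\lceil\beta\ln(7t/\epsilon)\rceil,\qquad B=4\beta^2tw,\qquad \tau=tB^{-2w},$$
and note that $\tau<1$. The algorithm `KeepTerms` has three steps.

- Draw one sample of the size $m$ given in Lemma 1.
- Let $S=\{i:\tilde q(\emptyset)-\tilde q(\{i\})\ge3\tau\}$. If $|S|>\beta t\ln(t/\tau)$, stop and output the constant $0$.
- Call $A$ a *candidate* if $A\subseteq S$ and $|A|\le w$, and *accept* a candidate if $\tilde q(A)\le5\beta^w\tau$. Output the OR $h$ of the accepted candidates.

The early stop serves only to bound the running time on an unlucky sample.

### 3.3 Learning Monotone $2^{O(\sqrt{\log n})}$-term DNF

Assume that the conclusion of Lemma 1 holds, which happens with probability at least $1-\delta$. Then
$$i\in S\ \text{ implies }\ \Delta_i\ge\tau,\qquad\text{and}\qquad i\notin S\ \text{ implies }\ \Delta_i\le5\tau.$$
By Lemma 2 we have $|S|\le\beta t\ln(t/\tau)=2\beta tw\ln B$, so the algorithm does not stop early. Since $1+\ln B\le B$, it follows that $|S|+1\le2\beta twB=B^2/(2\beta)$. The number of candidates is therefore at most
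$$(|S|+1)^w\le\frac{B^{2w}}{(2\beta)^w}.\tag{3}$$

*False negatives.* Let $T$ be a term of $f$ with $|T|\le w$. Lemma 3 with $\theta=5\tau$ gives
$$\tilde q(T\cap S)\le5(\beta^w-1)\tau+\tau\le5\beta^w\tau.$$
So $T\cap S$ is accepted, and every input satisfying $T$ satisfies $h$. A false negative must therefore satisfy a term of $f$ of size greater than $w$, and (1) gives
$$\Pr[f(x)=1,\ h(x)=0]\le te^{-w/\beta}.$$

*False positives.* Each accepted $A$ has $\Pr[A\subseteq x,\ f(x)=0]\le q(A)\le\tilde q(A)+\tau\le6\beta^w\tau$. Summing over these terms and using (3),
$$\Pr[f(x)=0,\ h(x)=1]\le\frac{B^{2w}}{(2\beta)^w}\cdot6\beta^w\cdot tB^{-2w}=6t\,2^{-w}\le6te^{-w/\beta},$$
where the last step uses $1/\beta\le1/2<\ln2$.

The total error is thus at most $7te^{-w/\beta}\le\epsilon$.

*Running time.* The sample has size $m=B^{O(w)}\log(2n/\delta)$. On any sample, the algorithm computes $n+1$ values of $\tilde q$ in its second step and, by (3), at most $B^{2w}$ in its third. Each value takes one pass through the sample. For $\epsilon\le1/2$ we have $\log(t/\epsilon)\ge1$, so $w\le4\beta\log(t/\epsilon)$ and $B\le(\beta t\log(t/\epsilon))^7$. This proves the main theorem.

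**Theorem 2.** *Let $0<\epsilon\le1/2$ and $0<\delta<1$. Given $t$ and $\beta$, algorithm `KeepTerms` learns monotone $t$-term DNF from random examples under any $\beta$-bounded product distribution, in time polynomial in $n$, $(\beta t\log(t/\epsilon))^{\beta\log(t/\epsilon)}$ and $\log(1/\delta)$. Its hypothesis is a monotone DNF.*

A larger $\epsilon$ is handled by running the algorithm with $\epsilon=1/2$. When $\beta=O(1)$ and $t/\epsilon=2^{O(\sqrt{\log n})}$, the middle quantity in Theorem 2 is $2^{O(\log n)}$, which gives the following.

**Corollary 1.** *Under the uniform distribution or any constant-bounded product distribution, monotone $2^{O(\sqrt{\log n})}$-term DNF can be learned from random examples in $\mathrm{poly}(n,\log(1/\delta))$ time. This holds for every constant $\epsilon$, and more generally whenever $1/\epsilon=2^{O(\sqrt{\log n})}$.*

## 4 Open Questions

We do not know whether monotone $t$-term DNF can be learned from uniform random examples in time polynomial in $n$ and $t$, even to constant accuracy. `KeepTerms` uses its sample only to estimate probabilities, so it is a statistical query algorithm. A recent preprint of Foroughmand-Araabi and Goliaei [3] shows that no such algorithm reaches error $1/100$ with query count and inverse tolerance polynomial in $n$ and $t$. It would be interesting to know whether the $t^{O(\log t)}$ dependence at constant accuracy is optimal for statistical query algorithms.
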